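\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\Ga}{\mathrm{Gamma}}
\newcommand{\PD}{\mathrm{PD}}

\begin{document}

\title{\bf Neutral Genealogies and Regenerative Priors for Species Sampling Problems with Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian nonparametric inference for species sampling problems with ordering relies on regenerative priors, such as the ordered Pitman-Yor process, which extend the Donnelly-Tavar\'e formula for alleles ranked by age. We ask which of these priors are themselves laws of age-ordered alleles under selective neutrality. The genealogy is arbitrary: it need not be Markov, and its lineages need not all coalesce. We give a complete answer for the priors of infinite activity, which include all those with a power-law number of species. Apart from the prior without ties, the neutral ones are exactly the beta and stable-beta priors with L\'evy density $x^{-1-\alpha}(1-x)^{\theta-1}$ and $\theta\geq\alpha$. In particular, the ordered Pitman-Yor process is neutral if and only if $\alpha=0$ or $\alpha=\theta$. For the stable-beta priors with $\theta>\alpha$ we construct an explicit multiple-merger genealogy in a random environment, whose age-ordered sampling formula is therefore of product form. Among the priors of finite activity with infinitely many species, we show that only stick-breaking with $\Be(\gamma,\theta)$ fractions and $\gamma\leq1$ can be neutral; the case $\gamma<1$ is left open. Along the way we prove two inequalities on ages and frequencies that hold for every genealogy.
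\end{abstract}

\section{Introduction}

In a species sampling problem (SSP) with ordering, each of $n$ observed individuals belongs to a species, and the species carry weights that rank them. The data are the number $K_n$ of species and their frequencies $(M_1,\ldots,M_{K_n})$, listed by decreasing weight. The leading example comes from population genetics, where species are alleles and weights are ages. \citet{Cro} asked whether the most frequent allele is the oldest, and \citet{WG} studied the question for a selectively neutral population of constant size. For the same model, whose genealogy is Kingman's coalescent, \citet{DT} found the law of the whole age-ordered sample. A given ordered partition of $[n]=\{1,\ldots,n\}$ with block sizes $m_1,\ldots,m_k$, oldest first, has probability
\begin{equation}\label{eq:DT}
\frac{\theta^k}{(\theta)_{n}}\prod_{i=1}^k\frac{m_i!}{r_i},\qquad r_i=m_i+\cdots+m_k,
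\end{equation}
where $(a)_n=a(a+1)\cdots(a+n-1)$. Throughout, $r_{k+1}=0$.

Under \eqref{eq:DT} the number of species grows only logarithmically. To allow for power laws, \citet{BCF} base their Bayesian nonparametric (BNP) treatment of SSPs with ordering on the ordered Pitman-Yor process (PYP), which replaces \eqref{eq:DT} by
\begin{equation}\label{eq:PYP}
\frac{1}{(\theta)_n}\prod_{i=1}^k\frac{\theta m_i+\alpha r_{i+1}}{r_i}\,(1-\alpha)_{m_i-1},\qquad 0\leq\alpha<1,\quad\theta>0,
\end{equation}
and they use it to predict the frequency of the oldest allele. Both formulae belong to the infinite-dimensional class of regenerative laws \citep{GP}, which are induced by homogeneous neutral to the right priors \citep{Dok,Jam}. However, \eqref{eq:DT} is a theorem about an evolving population, while \eqref{eq:PYP} is a modeling assumption. This raises the question of which regenerative priors can describe the ages of neutral alleles at all. We use the word ``neutral'' only in its genetic sense from now on.

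\subsection{Our contributions}

We call a prior neutral if it is the law of the age-ordered alleles created by Poisson mutations on some random genealogy. Nothing is assumed about the genealogy, so variable population size, population structure and multiple mergers are all allowed. Without the ordering this requirement would be empty. Any random partition is obtained by letting each block coalesce at once and keeping distinct blocks apart forever. With the ordering it is very restrictive.

Our main result, Theorem \ref{thm:main}, reduces the whole regenerative class to one two-parameter family. A neutral regenerative prior with infinitely many species, other than the prior without ties, must have sampling formula
\begin{equation}\label{eq:new}
\frac{1}{(\theta)_n}\prod_{i=1}^k\frac{(1-\alpha)_{m_i-1}}{h(r_i)},\qquad h(r)=\frac1\alpha\left(1-\frac{(\theta-\alpha)_r}{(\theta)_r}\right),
\end{equation}
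with $-1\leq\alpha<1$, $\theta>0$ and $\theta\geq\alpha$. For $\alpha=0$ we read $h(r)=\sum_{0\leq i<r}1/(\theta+i)$. The endpoint $\alpha=-1$ is \eqref{eq:DT}. Conversely, we prove that all these laws with $\alpha\geq0$ are neutral. They correspond to the beta process of \citet{Hjo} and the stable-beta process of \citet{TG}, used as cumulative hazards. This settles the question for every prior of infinite activity, and so for every regenerative prior under which $\E[K_n]$ grows faster than $\log n$. We do not settle whether \eqref{eq:new} is neutral for $-1<\alpha<0$.

There are two consequences for SSPs with ordering. First, no genealogy makes the ordered PYP an age order, unless it reduces to \eqref{eq:DT} or its order is uniformly random. Second, there is a replacement that is neutral, has the same power-law exponent, and has closed-form predictive distributions.

The closest earlier result is due to \citet{Moh}; see also \citet{DGP}. It says that the unordered allelic partition of a $\Lambda$-coalescent admits a regenerative arrangement only for Kingman's coalescent and the star-shaped coalescent. \citet{AMO} study related rigidity questions for the same coalescents. These works concern a time-homogeneous Markov genealogy, whose sampling probabilities satisfy a recursion. We ask instead that the age order itself be regenerative, and we have no recursion to work with. Age order has been studied in specific models, for instance with variable population size \citep{GL} and in the Moran model \citep{RS}. As a probability law, \eqref{eq:new} is not new: it is a special case of the theory of \citet{GP}, and for $\alpha\leq0$ it appears in \citet{Gne}. What is new is its genealogical origin and the exclusion of all other regenerative laws. Our genealogy combines the coagulation operator of \citet{DGM} with the use of a birth process with immigration, an idea that we take from \citet{Tav}.

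\subsection{Organization of the paper}

Section \ref{sec2} introduces regenerative priors and genealogies, and states two inequalities valid for all genealogies. Section \ref{sec3} gives the classification and the construction. Section \ref{sec4} illustrates the results, and Section \ref{sec5} lists open problems. The proofs are in the Supplementary Material.

\section{Regenerative priors and neutral genealogies}\label{sec2}

We identify a prior with its ordered exchangeable partition probability function (EPPF) $\Phi(m_1,\ldots,m_k)$, the probability of a given ordered partition with these block sizes. The prior is regenerative if, given the first block, the remaining individuals form a sample from the same prior. By \citet[Theorem 5.2]{GP}, this holds if and only if
\begin{equation}\label{eq:regen}
\Phi(m_1,\ldots,m_k)=\prod_{i=1}^k\frac{\lambda(m_i,r_{i+1})}{\varphi(r_i)},
\end{equation}
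where, for a probability measure $\Lambda$ on $[0,1]$,
\[
\lambda(m,r)=\int x^{m-1}(1-x)^r\Lambda(\de x),\qquad \varphi(r)=\sum_{i=0}^{r-1}\lambda(1,i).
\]
Multiplying $\Lambda$ by a constant does not change \eqref{eq:regen}. The L\'evy measure of the prior is $\nu(\de x)=\Lambda(\de x)/x$ on $(0,1]$. To sample from the prior, go through the points $(u,x)$ of a Poisson process with intensity $\de u\,\nu(\de x)$ in order of increasing $u$. At each point, put every individual not yet classified into a new block with probability $x$. In addition, each individual leaves as a singleton at rate $\Lambda(\{0\})$.

The prior has \emph{infinite activity} if $\varphi(r)\to\infty$. Otherwise $\nu$ is finite, the prior is stick-breaking with i.i.d.\ fractions, and $\E[K_n]=O(\log n)$. There are infinitely many species if and only if the activity is infinite or $\Lambda(\{1\})=0$. The choice $\Lambda=\delta_0$ gives the prior without ties. The ordered PYP has
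\begin{equation}\label{eq:PYPmeasure}
\Lambda(\de x)\propto x^{-\alpha}(1-x)^{\theta-1}\,[\alpha(1-x)+\theta x]\,\de x,
\end{equation}
and $\Lambda=\Be(1-\alpha,\theta)$ gives \eqref{eq:new}; see Section \ref{pf:formula}. For $0<\alpha<1$, under either prior, $K_n/n^\alpha$ has a positive finite limit almost surely \citep{GPY}.

A \emph{genealogy} on $[n]$, or on $\N$, is a random symmetric array of coalescence times $d(x,y)\in[0,\infty]$ such that $d(x,x)=0$ and $d(x,z)\leq\max\{d(x,y),d(y,z)\}$. Time runs into the past. The \emph{lineages} at time $t$ are the classes of the relation $d(x,y)\leq t$. Given $d$, mutations fall on the lineages as a Poisson process of unit rate; other rates are absorbed in $d$. Let $T_x$ be the first time at which the lineage of $x$ carries a mutation. Individuals with equal values of $T_x$ share an allele, and $T_x$ is its age. Listing the alleles by decreasing age gives the \emph{age-ordered partition}. We write $R_x$ for the order of the allele of $x$, so that $R_x=1$ means oldest.

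A prior is \emph{neutral} if, for each $n$, its ordered partition of $[n]$ has the law of the age-ordered partition of some genealogy on $[n]$. Infinite coalescence times are allowed so that this class is closed. Replacing $d$ by $\min\{d,t\}$ changes the law of the sample by at most $ne^{-t}$ in total variation.

\begin{lemma}\label{lem:closed}
For each $n$, the laws of the age-ordered partitions of all genealogies on $[n]$ form a compact convex set. A neutral prior is generated by a single genealogy on $\N$.
\end{lemma}

The proof is in Section \ref{pf:closed}. Our first inequality gives an answer to Crow's question that does not depend on the history of the population.

\begin{theorem}\label{thm:crow}
Consider any genealogy on $[n]$, and let $V$ be an independent uniform variable on $(0,1)$. For all $x\in[n]$ and $u\in[0,1]$,
\begin{equation}\label{eq:rank}
\Pr\left[\frac{K_n+1-R_x-V}{K_n}\leq u\right]\leq u .
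\end{equation}
In particular,
\begin{equation}\label{eq:crow}
\E\left[\frac{M_1}{n/K_n}\right]\geq1 .
\end{equation}
\end{theorem}

The proof is in Section \ref{pf:crow}. Averaged over $x$, \eqref{eq:rank} says that the youngest fraction $u$ of the alleles is expected to cover at most a fraction $u$ of the sample. Our second inequality limits this tendency. Two alleles that stay adjacent in a much larger sample are almost equally likely to come in either order.

\begin{theorem}\label{thm:swap}
Let $2\leq n\leq N$ and $L\geq2n$ be integers. Consider any genealogy on $[N]$, and let the orders $R_x$ refer to $[N]$. Let $\pi$ and $\pi'$ be ordered partitions of $[n]$ that differ by the exchange of two consecutive blocks. Let $E(\pi)$ be the event that the age-ordered partition of $[n]$ is $\pi$ and that the alleles of these two blocks have consecutive orders in $[N]$. Then
\[
\bigl|\Pr[E(\pi)]-\Pr[E(\pi')]\bigr|\leq\max_{x\neq y\in[n]}\Bigl\{8n\,\E\bigl[(R_x\vee L)^{-3/2}\bigr]+\Pr[R_x<R_y\leq L]\Bigr\}.
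\]
\end{theorem}

The proof is in Section \ref{pf:swap}. Both sides depend only on the law of the ordered partition. The inequality can therefore be checked for a prior without knowing anything about the genealogy.

\section{Neutral priors for SSPs with ordering}\label{sec3}

\subsection{The classification}

\begin{theorem}\label{thm:main}
Consider a regenerative prior with infinitely many species and $\Lambda\neq\delta_0$.
\begin{itemize}
\item[i)] If the prior has infinite activity, then it is neutral if and only if $\Lambda=\Be(1-\alpha,\theta)$ with $0\leq\alpha<1$, $\theta>0$ and $\theta\geq\alpha$.
\item[ii)] If the prior has finite activity and is neutral, then $\Lambda=\Be(1-\alpha,\theta)$ with $-1\leq\alpha<0$ and $\theta>0$. That is, the stick-breaking fractions are $\Be(\gamma,\theta)$ with $\gamma=-\alpha\leq1$.
\end{itemize}
\end{theorem}

Necessity is proved in Section \ref{pf:main} and sufficiency in Section \ref{pf:constr}. No smoothness or regular variation of $\Lambda$ is assumed. The excluded case $\Lambda=\delta_0$ is neutral, with lineages that never merge.

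\begin{corollary}\label{cor:PYP}
The ordered PYP with $0\leq\alpha<1$ and $\theta>0$ is neutral if and only if $\alpha=0$ or $\alpha=\theta$. In all other cases there are $n$ and $\varepsilon>0$ such that its law on $[n]$ is at total variation distance at least $\varepsilon$ from the age-ordered law of every genealogy.
\end{corollary}

Indeed, $\alpha=0$ gives \eqref{eq:DT}. For $\alpha>0$ the activity is infinite, and the behavior of \eqref{eq:PYPmeasure} at $0$ and $1$ shows that it is a beta law only when the bracket is constant. The last assertion follows from Lemma \ref{lem:closed}.

\subsection{A genealogy for the stable-beta prior}\label{sec:constr}

Fix $0<\alpha<1$ and $\theta>\alpha$. We first draw an environment. Let $C_1,C_2,\ldots$ be i.i.d.\ $\Be(\theta-\alpha,\alpha)$, and set $\tau_1=0$ and $\tau_{i+1}=\tau_i-\log C_i$. Let $(w(u))_{u\geq0}$ start at $\alpha$, jump by $\alpha$ at $\tau_2,\tau_3,\ldots$, and jump by $1$ at rate $w(u)$. Given $w$, each jump defines an independent stage.
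\begin{itemize}
\item[i)] A jump from $v$ to $v+\alpha$ defines a \emph{pause}. It lasts an exponential time of rate $v/\alpha$, and no lineages merge during it.
\item[ii)] A jump from $v$ to $v+1$ defines an instantaneous \emph{merger}. Draw $B\sim\Be((1-\alpha)/\alpha,(v+\alpha)/\alpha)$, select each lineage independently with probability $B$, and merge the selected lineages into one.
\end{itemize}
All individuals start as distinct lineages. Going into the past, they meet the stages in the reverse order of the jumps, so that the stages accumulate at the present. A final pause of infinite length follows.

\begin{theorem}\label{thm:constr}
For $0<\alpha<1$ and $\theta>\alpha$, this construction defines a genealogy on $\N$, and its age-ordered partition has ordered EPPF \eqref{eq:new}.
\end{theorem}

The proof is in Section \ref{pf:constr}. Given the environment and the lengths of the pauses, the genealogy is a Markov coalescent that treats all lineages alike. It is not time-homogeneous.

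\section{Illustrations}\label{sec4}

For $n=3$, inequality \eqref{eq:crow} reads $\Phi(2,1)\geq\Phi(1,2)$. The ratio $\Phi(2,1)/\Phi(1,2)$ equals
\begin{equation}\label{eq:three}
\frac{2\theta+\alpha}{\theta+2\alpha}\quad\text{under \eqref{eq:PYP}},\qquad\qquad \frac{2\theta+1-\alpha}{\theta+1}\quad\text{under \eqref{eq:new}}.
\end{equation}
Three individuals therefore suffice to exclude $\theta<\alpha$ in both families. This is the range in which \citet{BCF} observe that the probability of being oldest can decrease with frequency. For $\theta>\alpha>0$ the ordered PYP passes this check, and it is excluded by Theorem \ref{thm:swap}.

The neutral priors keep the tractability of the ordered PYP. Taking ratios in \eqref{eq:new}, individual $n+1$ joins the species of order $j\leq k$, or founds a new species of order $j\leq k+1$, with respective probabilities
\[
\frac{m_j-\alpha}{\theta+n}\prod_{i=1}^{j}\frac{h(r_i)}{h(r_i+1)},\qquad\qquad \frac{1}{(\theta+n)\,h(r_j+1)}\prod_{i=1}^{j-1}\frac{h(r_i)}{h(r_i+1)}.
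\]

They also answer Crow's question sample by sample. For $\theta>\alpha$ the function $h$ is strictly increasing. Exchanging two alleles so that the more frequent one becomes the older lowers some of the $r_i$ and leaves the others unchanged, so it increases \eqref{eq:new}. Hence, given the unordered partition, the most frequent allele is the most likely to be the oldest.

\section{Discussion}\label{sec5}

Regeneration is usually assumed for computational convenience. Theorem \ref{thm:main} shows that, for priors with infinitely many species, combining it with selective neutrality leaves only two free parameters. The restriction concerns weights that are ages of neutral alleles. It does not bear on other uses of the ordered PYP, such as citations or purchases.

Three questions remain. The first is whether stick-breaking with $\Be(\gamma,\theta)$ fractions is neutral for $0<\gamma<1$. This is the only case with infinitely many species that Theorem \ref{thm:main} leaves undecided. The second is whether \eqref{eq:new} with $\theta>\alpha\geq0$ can be obtained exactly with finite coalescence times. The third is to extend the classification to inhomogeneous neutral to the right priors. Theorems \ref{thm:crow} and \ref{thm:swap} give necessary conditions for these priors too, since they do not use regeneration.

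\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs and details}

\subsection{Proof of Equations (\ref{eq:new}) and (\ref{eq:PYPmeasure})}\label{pf:formula}

For $\Lambda(\de x)=x^{-\alpha}(1-x)^{\theta-1}\de x$ we have
\[
\lambda(m,r)=\frac{\Gamma(m-\alpha)\Gamma(r+\theta)}{\Gamma(m+r+\theta-\alpha)},\qquad
\varphi(r)=\frac{\Gamma(1-\alpha)\Gamma(r+\theta)}{\Gamma(r+\theta-\alpha)}\,h(r).
\]
The second identity follows by induction from $h(1)=1/\theta$ and $(r+\theta)h(r+1)-(r+\theta-\alpha)h(r)=1$. The product \eqref{eq:regen} then telescopes to \eqref{eq:new}. For the measure on the right of \eqref{eq:PYPmeasure},
\[
\lambda(m,r)=(\theta m+\alpha r)\frac{\Gamma(m-\alpha)\Gamma(r+\theta)}{\Gamma(m+r+\theta+1-\alpha)},\qquad
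\varphi(r)=r\,\frac{\Gamma(1-\alpha)\Gamma(r+\theta)}{\Gamma(r+\theta+1-\alpha)},
\]
and \eqref{eq:regen} telescopes to \eqref{eq:PYP}. \qed

\subsection{Proof of Lemma \ref{lem:closed}}\label{pf:closed}

Attach an independent unit-rate Poisson process to each individual, and let each lineage use the process of its least element. Fix $d$ on $[n]$. Almost surely no Poisson point equals a value of $d$, and only finitely many points precede $\max_xT_x$. So $T_1,\ldots,T_n$ are unchanged by small changes of $d$, and the age-ordered law is continuous in $d$. The arrays $d$ form a compact subset of $[0,\infty]^{n\times n}$, and the first assertion follows.

For the second, extend the genealogy on $[n]$ to $\N$ by infinite coalescence times, and take a weak limit point as $n\to\infty$. The partition of $[m]$ depends only on the restriction of $d$ to $[m]$. By continuity it has the required law for every $m$. \qed

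\subsection{Proof of Theorem \ref{thm:crow}}\label{pf:crow}

Condition on $d$. Call a lineage active at time $t$ if it contains an individual $z$ with $T_z\geq t$. The alleles, from youngest to oldest, correspond to the successive mutations on active lineages. Let $A_j$ be the number of active lineages at the $j$th of these mutations. Let $\mathcal G_j$ be generated by the time of this mutation and by all earlier mutations. Given $\mathcal G_j$, the lineage hit is uniform among the $A_j$ active ones.

That lineage then becomes inactive, and mergers cannot increase the number of active lineages. Hence $D_j=j-1+A_j$ is non-increasing in $j$, and $D_j\geq K_n$. Put $Y=K_n+1-R_x$. We claim that, on $\{Y\geq j\}$,
\begin{equation}\label{eq:ind}
\Pr[Y-V\leq uD_Y\mid\mathcal G_j]\leq\frac{(uD_j-j+1)^+}{D_j-j+1}.
\end{equation}
We use backward induction on $j\leq n$. The event $Y=j$ has conditional probability $1/A_j$, and it contributes $\min\{1,(uD_j-j+1)^+\}/A_j$. If $A_j=1$, as is the case when $j=n$, there is no other contribution. Otherwise, note that $(uD-j)^+/(D-j)$ is non-decreasing in $D>j$ and that $D_{j+1}\leq D_j$. By the induction hypothesis, the event $Y>j$ contributes at most
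\[
\frac{A_j-1}{A_j}\cdot\frac{(uD_j-j)^+}{D_j-j}=\frac{(uD_j-j)^+}{A_j}.
\]
Adding the two contributions gives \eqref{eq:ind}. The case $j=1$, together with $K_n\leq D_Y$, gives \eqref{eq:rank}.

For $u=1-1/n$, the complement of the event in \eqref{eq:rank} is $\{R_x=1,\ V<K_n/n\}$. Thus $\E[K_n\mathbf 1\{R_x=1\}]\geq1$, and summing over $x$ gives \eqref{eq:crow}. \qed

\subsection{Proof of Theorem \ref{thm:swap}}\label{pf:swap}

Condition on $d$. Let $\mathcal T$ be the part of the genealogy formed by the lineages that meet $[n]$. It has at most $n$ lineages at any time, and these merge with each other at no more than $n-1$ times. A line of ancestry that enters $\mathcal T$ never leaves it. So the alleles created outside $\mathcal T$ depend only on the mutations outside $\mathcal T$, which are independent of those on $\mathcal T$.

On $E(\pi)$, let $s<t$ be the ages of the two blocks. Call the outcome \emph{regular} if no two lineages of $\mathcal T$ merge during $[s,t]$ and $\mathcal T$ carries no mutation in $(s,t)$.

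\emph{Regular outcomes.} Over $[s,t]$, the set $\mathcal T$ consists of disjoint segments. The two mutations lie on different segments, since otherwise the older one would not be seen in $[n]$. Exchange the times of the two mutations, keeping each on its segment. This exchanges the ages of the two blocks, changes no other age in $[n]$, and creates no allele with age in $(s,t)$. It is thus an involution between the regular parts of $E(\pi)$ and $E(\pi')$.

By the bivariate Mecke formula \citep[Theorem 4.4]{LP}, the probability of either part is obtained by adding two points to the Poisson process and integrating over their positions with respect to length. The exchange preserves this measure. Hence the two regular parts have the same probability.

\emph{Irregular outcomes.} It remains to bound the irregular part of $E(\pi)$, the case of $\pi'$ being the same. Fix $x$ in the older block and $y$ in the younger block. Let $A_t$ be the number of lineages at time $t$ that are outside $\mathcal T$ and contain some $z$ with $T_z>t$. It is non-increasing in $t$ and depends only on the mutations outside $\mathcal T$. Individuals with $T_z>t$ who share a lineage at time $t$ share an allele. Therefore
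\begin{equation}\label{eq:RA}
R_x\leq A_{T_x}+n .
\end{equation}
On $E(\pi)\cap\{A_{T_x}<L/2\}$ this gives $R_x<R_y=R_x+1\leq L$, which accounts for the second term of the bound.

Put $Z_t=A_t\vee(L/2)$. Let $G(s,t)$ be the event that no allele is created outside $\mathcal T$ during $(s,t)$. Let $A'\geq A_t$ be the number of lineages at time $t$ that are outside $\mathcal T$ and contain some $z$ with $T_z>s$. Choose one such $z$ in each of them, using only the mutations up to time $s$. Their lines of ancestry are disjoint on $(s,t)$, and on $G(s,t)$ none of them carries a mutation there. Hence
\[
\Pr[G(s,t),\ A_t\geq L/2]\leq\E\bigl[\mathbf 1\{A'\geq L/2\}e^{-(t-s)A'}\bigr]\leq\E\bigl[e^{-(t-s)Z_t}\bigr].
\]
The probability of no mutation on the line of $x$ before $t$ is $e^{-t}$. The probability of this together with a mutation on $\mathcal T$ in $(s,t)$ is at most $n(t-s)e^{-t}$. By the Mecke formula again, the irregular part of $E(\pi)\cap\{A_{T_x}\geq L/2\}$ has probability at most
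\begin{equation}\label{eq:irr}
\E\iint_{0<s<t}\Bigl(\sum_{\eta}\mathbf 1\{s\leq\eta\leq t\}+n(t-s)\Bigr)e^{-t}e^{-(t-s)Z_t}\,\de s\,\de t,
\end{equation}
where $\eta$ runs over the merger times of $\mathcal T$.

Let $I=\int_0^\infty e^{-t}Z_t^{-3/2}\de t$. Since $Z$ is non-increasing, $e^{-t}Z_t^{-3/2}\leq I$ for every $t$. Using $e^{-a}\leq1/(2\sqrt a)$, each $\eta$ contributes to the integral in \eqref{eq:irr} at most
\[
\int_\eta^\infty \frac{e^{-t}e^{-(t-\eta)Z_t}}{Z_t}\,\de t\leq\frac12\int_\eta^\infty\frac{e^{-t}Z_t^{-3/2}}{\sqrt{t-\eta}}\,\de t\leq\frac{2I+I}{2},
\]
where the last step splits the range at $\eta+1$. The term $n(t-s)$ contributes at most $n\int_0^\infty e^{-t}Z_t^{-2}\de t\leq nI$. So \eqref{eq:irr} is at most $\tfrac52n\,\E[I]$.

The variable $T_x$ is standard exponential and independent of $Z$, so $\E[I]=\E[Z_{T_x}^{-3/2}]$. By \eqref{eq:RA}, $R_x\vee L\leq2Z_{T_x}$. Since $\tfrac52\cdot2^{3/2}<8$, averaging over $d$ completes the proof. \qed

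\subsection{Proof of Theorem \ref{thm:main}: necessity}\label{pf:main}

Assume that the prior is neutral, and take a genealogy on $\N$ as in Lemma \ref{lem:closed}. Suppose that there are infinitely many lineages at a rational time $t>0$. Choosing one individual in each gives infinitely many disjoint lines of ancestry on $(0,t)$. Almost surely on this event,
\begin{equation}\label{eq:dense}
\text{each of $(0,t/2)$ and $(t/2,t)$ contains the ages of infinitely many alleles.}
\end{equation}

If $\Lambda(\{1\})>0$, there is a youngest allele. All the infinitely many alleles are then older than some rational $t>0$, so there are infinitely many lineages at time $t$. This contradicts \eqref{eq:dense}. Thus $\Lambda(\{1\})=0$. Since $\Lambda\neq\delta_0$, we get $\Lambda((0,1))>0$, and all the $\lambda(m,r)$ are positive.

Both cases of the theorem are reduced to the following lemma. Its proof adapts Johnson's sufficientness argument \citep{Zab}.

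\begin{lemma}\label{lem:alg}
Let $\Lambda(\{1\})=0$ and $\Lambda((0,1))>0$. Suppose that there are positive numbers $\kappa_N(a,n)$ such that, for all integers $a,b,c\geq1$ and $n=a+b+c$,
\begin{equation}\label{eq:sym}
\lim_{N\to\infty}\frac{\kappa_N(a,n)\,\lambda(b,c)}{\kappa_N(b,n)\,\lambda(a,c)}=1 .
\end{equation}
Then $\Lambda$ is a beta law or a point mass in $(0,1)$.
\end{lemma}

\begin{proof}
Put $\omega(a,c)=\lambda(a+1,c)/\lambda(a,c+1)$ and $n=a+b+c+1$. Apply \eqref{eq:sym} to the triples $(a+1,b,c)$ and $(a,b,c+1)$, and use $\lambda(b,c)=\lambda(b+1,c)+\lambda(b,c+1)$. This gives
\[
\lim_{N\to\infty}\frac{\kappa_N(a+1,n)}{\kappa_N(a,n)}=\frac{\omega(a,c)}{1+\omega(b,c)}.
\]
The left side depends on $(b,c)$ only through $b+c$. Hence
\[
\frac{\omega(a,c)}{1+\omega(b+1,c)}=\frac{\omega(a,c+1)}{1+\omega(b,c+1)},\qquad a,b,c\geq1 .
\]
So $\omega(a,c+1)/\omega(a,c)$ does not depend on $a$, and $\omega(a,c)=f(a)/g(c)$ for positive functions $f$ and $g$. Substituting back gives $f(b+1)-f(b)=g(c+1)-g(c)$. Both sides therefore equal a constant $\delta$, and $\delta\geq0$ by positivity. It follows that
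\[
\frac{\lambda(a+1,1)}{\lambda(a,1)}=\frac{f(1)+\delta(a-1)}{f(1)+g(1)+\delta(a-1)} .
\]
These are the ratios of consecutive moments of $(1-x)\Lambda(\de x)$. That measure is thus a multiple of a point mass in $(0,1)$ if $\delta=0$, and of $\Be(f(1)/\delta,g(1)/\delta)$ if $\delta>0$. Since $\Lambda$ is finite and has no atom at $1$, the claim follows.
\end{proof}

\subsubsection*{Infinite activity}

Consider a sample of size $N$. By \eqref{eq:regen} its blocks are drawn one at a time, oldest first. Suppose that $N'$ individuals remain, and fix disjoint sets of $b\geq1$ and $c\geq0$ of them. Summing over the other individuals, the next block contains the first set and avoids the second with probability
\begin{equation}\label{eq:next}
\lambda(b,c)/\varphi(N').
\end{equation}
In particular the expected size of the next block is $N'/\varphi(N')$. This is at most $N/\varphi(N)$, because $\varphi$ is concave and $\varphi(0)=0$. By exchangeability, for $r<r'$,
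\[
\Pr[R_x=r]=\frac{\E[M_r]}{N}\leq\frac1{\varphi(N)},\qquad
\Pr[R_x=r,\,R_y=r']=\frac{\E[M_rM_{r'}]}{N(N-1)}\leq\frac{2}{\varphi(N)^2},
\]
with $M_r=0$ for $r>K_N$. Since $\sum_{r\geq1}(r\vee L)^{-3/2}\leq3L^{-1/2}$, Theorem \ref{thm:swap} yields
\[
\varphi(N)\,\bigl|\Pr[E(\pi)]-\Pr[E(\pi')]\bigr|\leq\frac{24n}{\sqrt L}+\frac{L^2}{\varphi(N)} .
\]
Letting $N\to\infty$ and then $L\to\infty$, we see that the left side tends to $0$.

Let $n=a+b+c$, and fix disjoint sets $A,B\subset[n]$ of sizes $a$ and $b$. Let $E_{AB}$ be the event that $A$ and $B$ are the first and second blocks of $[n]$ and that their alleles are consecutive in $[N]$. It is a finite disjoint union of events $E(\pi)$. Therefore
\begin{equation}\label{eq:close}
\Pr[E_{AB}]-\Pr[E_{BA}]=o(1/\varphi(N)).
\end{equation}
Let $F$ be the event that $A$ is the first block of $[n]$, and let $N'$ be the number of individuals of $[N]$ whose alleles are younger than that of $A$. By \eqref{eq:next},
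\[
\Pr[E_{AB}]=\kappa_N(a,n)\,\lambda(b,c),\qquad\text{where}\quad
\kappa_N(a,n)=\E\left[\frac{\mathbf 1_F}{\varphi(N')}\right]\geq\frac{\lambda(a,n-a)}{\varphi(n)\varphi(N)} .
\]
Together with \eqref{eq:close}, this gives \eqref{eq:sym}. A point mass in $(0,1)$ has finite activity, and so does $\Be(1-\alpha,\theta)$ with $\alpha<0$. Lemma \ref{lem:alg} thus gives $\Lambda=\Be(1-\alpha,\theta)$ with $0\leq\alpha<1$. Finally, $\theta\geq\alpha$ by \eqref{eq:crow} and \eqref{eq:three}.

\subsubsection*{Finite activity}

Here there are no small alleles between two adjacent ones, and Theorem \ref{thm:swap} is of no help. We look instead at the young end of a large sample, where alleles behave like the points of a mixed Poisson process.

Rescale $\Lambda$ so that $\nu$ is the law of the stick-breaking fractions $W_1,W_2,\ldots\in(0,1)$. Then $\lambda(m,r)=\E[W_1^m(1-W_1)^r]$, and we use this notation for $m=0$ as well. Each allele of the population $\N$ has finitely many older ones. By \eqref{eq:dense}, the number of lineages is therefore finite at all positive times.

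\emph{Step 1: reading the prior from the young end.} Let $N$ be independent of everything else, with $\Pr[N=n]\propto z^n/n$ for $n\geq1$, where $0<z<1$. Call the individuals in $[N]$ marked. Put $\sigma=\min_{x\leq N}T_x$, and let $J$ be the number of alleles of the population that are older than $\sigma$. Let $v_0\geq1$ be the number of marked individuals with $T_x=\sigma$. Let $v_1,\ldots,v_J\geq0$ be the numbers of marked individuals in the older alleles of the population, by increasing age. Write $s_i=v_0+\cdots+v_i$ and $s_{-1}=0$.

Set $U_j=\prod_{i\leq j}(1-W_i)$ and $\xi_j=zU_j/(1-z+zU_j)$. For $s\geq1$,
\[
\sum_{n\geq s}\frac{z^n}{n}\binom ns U_j^s(1-U_j)^{n-s}=\frac{\xi_j^s}{s}.
\]
Hence, up to a factor depending only on $z$, the probability of given values $v_0,\ldots,v_k$ together with $J=k+j$ is
\begin{equation}\label{eq:word}
\E[\xi_j^{s_k}]\;(s_k-1)!\prod_{i=0}^k\frac{\lambda(v_i,s_{i-1})}{v_i!}.
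\end{equation}
The sums $H_s=\sum_{j\geq0}\E[\xi_j^s]$ are finite and tend to infinity as $z\uparrow1$. Moreover
\[
0\leq H_1-H_s\leq s\sum_{j\geq0}\E[\xi_j(1-\xi_j)]\leq s\sum_{j\geq0}\E\exp\Bigl(-\Bigl|\log\frac{zU_j}{1-z}\Bigr|\Bigr).
\]
The right side is bounded in $z$, because the renewal measure of $(-\log U_j)$ is uniformly bounded on unit intervals. So $H_s/H_1\to1$.

From now on, fix $c\geq1$, condition on $v_0=c$, and let $z\uparrow1$. By \eqref{eq:word}, $J\to\infty$ in probability. Also $(s_i)$ converges in finite-dimensional distributions to the Markov chain that starts at $c$ and moves from $s$ to $s+m$ with probability
\[
p(s,m)=\binom{s+m-1}{m}\lambda(m,s),\qquad m\geq0 .
\]

\emph{Step 2: comparison with a Poisson process.} Let $\mathcal F$ be generated by $d$, $N$ and the mutations up to the stopping time $\sigma$. Note that $v_0$ is $\mathcal F$-measurable. Call $x$ free if $T_x>\sigma$. The event that some marked individual is free belongs to $\mathcal F$ and has probability tending to one, since $p(c,0)<1$. We work on this event.

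For $t>\sigma$, let $A_t<\infty$ be the number of lineages containing a free individual. Given $\mathcal F$, the mutations on these lineages form a Poisson process. Let $t_1<t_2<\cdots$ be their times. Label the $i$th mutation by the number $v_i'$ of free marked individuals in its lineage.

If none of the first $k$ mutations is ancestral to another, each creates an allele consisting of all the free individuals in its lineage. In that case $v_i'=v_i$ for $i\leq k$. Given $\mathcal F$ and the times, the lineages hit are independent and uniform, so this condition fails with probability at most $k^2/A_{t_k}$. Since $J\leq k+A_{t_k}$, we have $A_{t_k}\to\infty$ in probability. Hence $(v_i')$ has the same limit law as $(v_i)$.

\emph{Step 3: the labels zero as a clock.} Let $A_t^0$ count those of the $A_t$ lineages that contain no free marked individual. Give a mutation at time $t$ the clock reading $\int_\sigma^tA_r^0\,\de r$. Let $(a_1,u_1),(a_2,u_2),\ldots$ be the labels and readings of the successive mutations with positive label, and put $u_0=0$. Given $\mathcal F$, these points form a Poisson process, with intensity $\mu$ say.

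Let $k_i$ be the number of labels zero between the $(i-1)$th and the $i$th positive label. Given $\mathcal F$ and the mutations with positive label, the $k_i$ are independent Poisson variables with means $u_i-u_{i-1}$. Fix positive integers $b_1,b_2,b_3$, and put $c_i=c+b_1+\cdots+b_{i-1}$. For $y_1,y_2,y_3\in[0,1]$, Step 2 gives
\[
\E\prod_{i=1}^3\mathbf 1\{a_i=b_i\}e^{-y_i(u_i-u_{i-1})}
=\E\prod_{i=1}^3\mathbf 1\{a_i=b_i\}(1-y_i)^{k_i}\longrightarrow\prod_{i=1}^3\frac{q(c_i,b_i)}{q(c_i)+y_i},
\]
where
\[
q(s,m)=\frac{p(s,m)}{\lambda(0,s)},\qquad q(s)=\sum_{m\geq1}q(s,m)=\frac1{\lambda(0,s)}-1 .
\]
By the continuity theorem for Laplace transforms, $(a_i,u_i)_{i\leq3}$ converges in law to the first three jump sizes and jump times of a continuous-time chain that starts at $c$ and has rates $q(s,m)$.

\emph{Step 4: positivity.} Let $f(a,u)$ be bounded and piecewise continuous on $\N\times[0,1]$. By the Poisson property,
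\[
\E\bigl[f(a_1,u_1)f(a_2,u_2)\mathbf 1\{u_2\leq1<u_3\}\mid\mathcal F\bigr]=\tfrac12e^{-\mu(\N\times[0,1])}\Bigl(\int f\,\de\mu\Bigr)^2\geq0,
\]
where the right side is read as $0$ if $\mu(\N\times[0,1])=\infty$. Passing to the limit,
\begin{equation}\label{eq:psd}
\sum_{a,b\geq1}q(c,b)\,q(c+b,a)\iint_{0<u<t<1}f(b,u)f(a,t)\,e^{-q(c)u-q(c+b)(t-u)-q(c+a+b)(1-t)}\,\de u\,\de t\geq0 .
\end{equation}

Fix $a\neq b$ and a real $y$. Take $f(a,\cdot)=\mathbf 1_{(0,2\varepsilon]}$ and $f(b,\cdot)=y(\mathbf 1_{(0,\varepsilon]}-\mathbf 1_{(\varepsilon,2\varepsilon]})$, with $f=0$ for other labels. Divide \eqref{eq:psd} by $\varepsilon^2$ and let $\varepsilon\to0$. The term in $y^2$ vanishes, because $f(b,\cdot)$ has integral zero. We obtain
\[
2Q_{aa}+y\,(Q_{ba}-Q_{ab})\geq0,\qquad\text{where}\quad Q_{ba}=q(c,b)\,q(c+b,a)\,e^{-q(c+a+b)} .
\]
As $y$ is arbitrary, $Q_{ba}=Q_{ab}$. The product of the two binomial coefficients in $Q_{ba}$ is $(c)_{a+b}/(a!\,b!)$, which is symmetric. So \eqref{eq:sym} holds with $\kappa_N(a,n)=\lambda(a,n-a)/\lambda(0,n-a)$. By Lemma \ref{lem:alg}, $W_1$ is constant or $\Be(\gamma,\theta)$ for some $\gamma,\theta>0$.

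Finally, use only the label $1$ in \eqref{eq:psd}. The exponential factor is a constant multiple of $g(u)g(t)e^{\beta|t-u|}$, with
\[
g(u)=e^{[q(c+2)-q(c)]u/2},\qquad\beta=\tfrac12[q(c)+q(c+2)]-q(c+1).
\]
Letting $f(1,\cdot)\,g$ approximate $\delta_0-\delta_1$ gives $1-e^\beta\geq0$. Thus $s\mapsto1/\lambda(0,s)$ is concave on $s\geq1$. If $W_1$ is constant, this function is strictly convex. If $W_1\sim\Be(\gamma,\theta)$, it equals $(\gamma+\theta)_s/(\theta)_s$, and its second difference is
\[
\frac{(\gamma+\theta)_s}{(\theta)_s}\cdot\frac{\gamma(\gamma-1)}{(\theta+s)(\theta+s+1)} .
\]
Hence $W_1\sim\Be(\gamma,\theta)$ with $\gamma\leq1$. \qed

\subsection{Proof of Theorem \ref{thm:constr} and of sufficiency in Theorem \ref{thm:main}}\label{pf:constr}

Let $0<\alpha<1$. Write $\PD(\alpha,v)$ for the law of the ranked weights of stick-breaking with independent $\Be(1-\alpha,v+i\alpha)$ fractions, $i\geq1$. A \emph{piece} is a $\PD(\alpha,\alpha)$ sequence with its atoms placed in uniformly random order. The ordered EPPF of a piece is
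\begin{equation}\label{eq:piece}
\frac{\alpha^k}{(\alpha)_n}\prod_{i=1}^k(1-\alpha)_{m_i-1}
\end{equation}
\citep{Pit}, which is \eqref{eq:new} with $\theta=\alpha$.

\emph{Step 1: one stage.} We use \citet[Proposition 21]{PY}. Run a subordinator with L\'evy density $\alpha x^{-1-\alpha}e^{-x}/\Gamma(1-\alpha)$ for an independent $\Ga(v/\alpha)$ time. Then its final value is $\Ga(v)$ and is independent of its ranked normalized jumps, which are $\PD(\alpha,v)$.

Split a $\Ga((a+b)/\alpha)$ time into independent $\Ga(a/\alpha)$ and $\Ga(b/\alpha)$ parts. Since the jump times are uniform, we get the following fact. Select the atoms of a $\PD(\alpha,a+b)$ sequence independently, with a common probability drawn from $\Be(a/\alpha,b/\alpha)$. Then the selected mass is $\Be(a,b)$, the normalized selected atoms are $\PD(\alpha,a)$, the normalized other atoms are $\PD(\alpha,b)$, and these three objects are independent.

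Apply this to the \emph{surviving masses}. By these we mean the frequencies, within each lineage, of the individuals not yet reached by a mutation, normalized to sum to one.
\begin{itemize}
\item[i)] Let the surviving masses be $\PD(\alpha,v+\alpha)$ at the start of a pause of rate $v/\alpha$. Lineages are hit independently with a common $\Be(1,v/\alpha)$ probability, and in uniformly random order. So the alleles created form a piece, which takes a $\Be(\alpha,v)$ share of the surviving mass. The new surviving masses are $\PD(\alpha,v)$. The piece, its share and the new surviving masses are independent.
\item[ii)] Let the surviving masses be $\PD(\alpha,v+1)$ before the merger of a jump from $v$ to $v+1$. The merged lineage has mass $\Be(1-\alpha,v+\alpha)$, and the others, normalized, form an independent $\PD(\alpha,v+\alpha)$ sequence. By stick-breaking, the new surviving masses are $\PD(\alpha,v)$. This is the coagulation theorem of \citet{DGM}.
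\end{itemize}

\emph{Step 2: finitely many stages.} Given $w$, define a truncated genealogy $d_k$ as follows. Its lineages at time zero are the blocks of a sample from $\PD(\alpha,w(\tau_k))$. They then undergo the stages of the jumps in $(0,\tau_k]$, in reverse order, and the final pause. By Step 1 and induction, the alleles form $k$ pieces. Piece $1$, the oldest, comes from the final pause, and piece $i\geq2$ comes from the pause of $\tau_i$. Given $w$, the share of piece $i$ in the total mass of pieces $1,\ldots,i$ is $\Be(\alpha,w(\tau_i-))$, and all shares and pieces are independent.

To average over $w$, divide it into families. Family $i$ starts at $\tau_i$ with weight $\alpha$. Each unit jump of $w$ is credited to a family chosen in proportion to current weight. Given $(\tau_i)$, the families are independent linear birth processes. So $e^{-u}$ times the weight of family $i$ at time $u$ converges to $e^{-\tau_i}G_i$, where the $G_i$ are i.i.d.\ $\Ga(\alpha)$ and independent of $(\tau_i)$.

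Given $w$, on the other hand, the jumps credited to families $1,\ldots,i$ after $\tau_i$ form a P\'olya urn. Its limiting proportions are Dirichlet, with the weights at $\tau_i$ as parameters. Hence the limiting share of family $i$ among the first $i$ is $\Be(\alpha,w(\tau_i-))$, independently of the limiting proportions among the first $i-1$. These are the laws found above for the pieces. We conclude that the masses of the $k$ pieces are distributed as $(e^{-\tau_i}G_i)_{i\leq k}$, normalized.

\emph{Step 3: infinitely many stages.} The weight of the first family at $\tau_i$ is asymptotic to $G_1e^{\tau_i}$, and $\tau_i/i$ has a positive limit. So $\sum_{i\geq2}1/w(\tau_i-)<\infty$, and the pauses other than the last have finite total length.

At a merger, $\E[B^2]=(1-\alpha)/[(v+1)(v+1+\alpha)]$. This is summable over the mergers, whose values of $v$ are at least $1$ apart. At each merger give every individual a coin with success probability $B$, and let each lineage use the coin of its least element. By the Borel-Cantelli lemma, only finitely many mergers have two successes in $[n]$. The genealogy $d$ is therefore well defined on each $[n]$, consistently in $n$.

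Consider the event that the individuals of $[n]$ enter the pause of $\tau_k$ as $n$ distinct lineages without mutations. Under $d$ its probability tends to one, by the last two paragraphs. The same holds under $d_k$, because two individuals share an initial block with probability $(1-\alpha)/(1+w(\tau_k))$. Given $w$ and this event, the two age-ordered partitions have the same law. So the age-ordered partition of $d$ is a sample from an infinite sequence of independent pieces, with independent masses proportional to $(e^{-\tau_i}G_i)_{i\geq1}$.

\emph{Step 4: the sampling formula.} Put $S_i=\sum_{j\geq i}e^{\tau_i-\tau_j}G_j$, so that $S_i=G_i+C_iS_{i+1}$. The product of independent $\Be(\theta-\alpha,\alpha)$ and $\Ga(\theta)$ variables is $\Ga(\theta-\alpha)$. So $\Ga(\theta)$ is invariant under this recursion, and iterating it shows that $S_i\sim\Ga(\theta)$.

The share of piece $i$ among pieces $i,i+1,\ldots$ is $G_i/S_i$. It is $\Be(\alpha,\theta-\alpha)$ and independent of $S_i$. By backward induction on $i$, the variables $S_i,G_i/S_i,\ldots,G_l/S_l$ are independent for every $l\geq i$. The masses of the pieces are therefore given by stick-breaking with i.i.d.\ $\Be(\alpha,\theta-\alpha)$ fractions.

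Let $\Psi$ be the resulting ordered EPPF. Fix $(m_1,\ldots,m_k)$, and define $F_1,\ldots,F_k$ by
\[
\Psi(m_i,\ldots,m_k)=\frac{F_i}{(\theta)_{r_i}}\prod_{j=i}^k\alpha\,(1-\alpha)_{m_j-1},\qquad F_{k+1}=1 .
\]
In a sample of size $n$, the first piece receives exactly a given set of $n-r$ individuals with probability $(\alpha)_{n-r}(\theta-\alpha)_r/(\theta)_n$. Condition on the blocks that it receives, possibly none, and use \eqref{eq:piece}. With $\rho(r)=(\theta-\alpha)_r/(\theta)_r$, this gives
\[
F_i=\sum_{j=i}^{k+1}\rho(r_j)F_j,\qquad 1\leq i\leq k+1 .
\]
Subtracting consecutive equations gives $F_i-F_{i+1}=\rho(r_i)F_i$. Thus $F_1=\prod_{i\leq k}(1-\rho(r_i))^{-1}$, and $\Psi$ is \eqref{eq:new}. This proves Theorem \ref{thm:constr}.

\emph{The remaining parameters.} For $\theta=\alpha>0$, the genealogy $d_1$ produces a single piece, and hence \eqref{eq:new}. For $\alpha=0$, formula \eqref{eq:new} is the limit of neutral priors as $\alpha\downarrow0$, so it is neutral by Lemma \ref{lem:closed}. This completes the proof of Theorem \ref{thm:main}. \qed

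\begin{thebibliography}{99}
\small
\bibitem[Albuquerque et~al.(2026)]{AMO} Albuquerque, R.~R., Mac\^edo, A.~M.~S. and Ospina, R. (2026). Allelic partitions of $\Lambda$-coalescents given the number of alleles: sufficiency and Gibbs rigidity. arXiv:2611.30994.
\bibitem[Balocchi et~al.(2022)]{BCF} Balocchi, C., Camerlenghi, F. and Favaro, S. (2022). A Bayesian nonparametric approach to species sampling problems with ordering. arXiv:2203.07342.
\bibitem[Crow(1972)]{Cro} Crow, J.~F. (1972). The dilemma of nearly neutral mutations: how important are they for evolution and human welfare? \emph{J. Hered.} 63, 306--316.
\bibitem[Doksum(1974)]{Dok} Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. \emph{Ann. Probab.} 2, 183--201.
\bibitem[Dong et~al.(2007)]{DGP} Dong, R., Gnedin, A. and Pitman, J. (2007). Exchangeable partitions derived from Markovian coalescents. \emph{Ann. Appl. Probab.} 17, 1172--1201.
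\bibitem[Dong et~al.(2006)]{DGM} Dong, R., Goldschmidt, C. and Martin, J.~B. (2006). Coagulation-fragmentation duality, Poisson-Dirichlet distributions and random recursive trees. \emph{Ann. Appl. Probab.} 16, 1733--1750.
\bibitem[Donnelly and Tavar\'e(1986)]{DT} Donnelly, P. and Tavar\'e, S. (1986). The ages of alleles and a coalescent. \emph{Adv. Appl. Probab.} 18, 1--19.
\bibitem[Gnedin(2004)]{Gne} Gnedin, A. (2004). Three sampling formulas. \emph{Combin. Probab. Comput.} 13, 185--193.
\bibitem[Gnedin and Pitman(2005)]{GP} Gnedin, A. and Pitman, J. (2005). Regenerative composition structures. \emph{Ann. Probab.} 33, 445--479.
\bibitem[Gnedin et~al.(2006)]{GPY} Gnedin, A., Pitman, J. and Yor, M. (2006). Asymptotic laws for compositions derived from transformed subordinators. \emph{Ann. Probab.} 34, 468--492.
\bibitem[Griffiths and Lessard(2005)]{GL} Griffiths, R.~C. and Lessard, S. (2005). Ewens' sampling formula and related formulae: combinatorial proofs, extensions to variable population size and applications to ages of alleles. \emph{Theor. Popul. Biol.} 68, 167--177.
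\bibitem[Hjort(1990)]{Hjo} Hjort, N.~L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18, 1259--1294.
\bibitem[James(2006)]{Jam} James, L.~F. (2006). Poisson calculus for spatial neutral to the right processes. \emph{Ann. Statist.} 34, 416--440.
\bibitem[Last and Penrose(2018)]{LP} Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\bibitem[M\"ohle(2007)]{Moh} M\"ohle, M. (2007). On a class of non-regenerative sampling distributions. \emph{Combin. Probab. Comput.} 16, 435--444.
\bibitem[Pitman(1997)]{Pit} Pitman, J. (1997). Partition structures derived from Brownian motion and stable subordinators. \emph{Bernoulli} 3, 79--96.
\bibitem[Pitman and Yor(1997)]{PY} Pitman, J. and Yor, M. (1997). The two-parameter Poisson-Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25, 855--900.
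\bibitem[Rizzolo and Soto-Santarriaga(2026)]{RS} Rizzolo, D. and Soto-Santarriaga, M. (2026). The oldest allele in a Moran model. arXiv:2608.23450.
\bibitem[Tavar\'e(1987)]{Tav} Tavar\'e, S. (1987). The birth process with immigration, and the genealogical structure of large populations. \emph{J. Math. Biol.} 25, 161--168.
\bibitem[Teh and G\"or\"ur(2009)]{TG} Teh, Y.~W. and G\"or\"ur, D. (2009). Indian buffet processes with power-law behavior. \emph{Adv. Neural Inf. Process. Syst.} 22.
\bibitem[Watterson and Guess(1977)]{WG} Watterson, G.~A. and Guess, H.~A. (1977). Is the most frequent allele the oldest? \emph{Theor. Popul. Biol.} 11, 141--160.
\bibitem[Zabell(1982)]{Zab} Zabell, S.~L. (1982). W.~E. Johnson's ``sufficientness'' postulate. \emph{Ann. Statist.} 10, 1090--1099.
\end{thebibliography}

\end{document}
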